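# The Sample Complexity of Robust Vehicle Pre-Allocation with Uncertain Covariates

Claude

*Autonomous unpublished manuscript*

Motivated by the taxi allocation model of Hao, He, Hu and Jiang (2020), we determine how much history is needed to optimize over a scenario-wise mean–variance ambiguity set. Demand has known bounds. The $T$ historical observations are independent and share their scenario probabilities, means and variances, but their distributions may otherwise drift. The regret of an allocation is its loss in worst-case expected profit. For $L$ given scenarios, plugging in sample moments has worst-case regret of order $\min\{1,\sqrt{L/T}\}$, and no cost-independent recalibration of each scenario from its own data improves this order. The optimal order is $\min\{1,\sqrt{L/(T\log L)}\}$, so a near-optimal allocation can be learned from fewer observations than there are scenarios. If the scenario probabilities are known, then $L^{1-\Theta(\varepsilon)}$ observations are necessary and sufficient for a small fixed regret $\varepsilon$ when $L$ is large. If instead the scenarios are the leaves of an unknown tree on $I\ge L^2$ binary covariates, the optimal order is $\min\{1,\sqrt{L\log I/T}\}$. The upper bounds hold for any number of regions, and the lower bounds already hold for one.

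*Key words:* vehicle pre-allocation; distributionally robust optimization; covariate information; sample complexity; minimax lower bound

## 1. Introduction

In this paper, we study the statistical limits of allocating idle vehicles with a covariate, such as rainfall, that is still uncertain when the vehicles are dispatched. Hao et al. (2020) showed that such a covariate is useful to an operator who trusts only the moments of demand. They divide the covariate space into $L$ scenarios with a regression tree and estimate the demand moments in each leaf. They then maximize the worst-case expected profit. Their Proposition 1 shows that this model is no more conservative than the one without scenarios.

That comparison favors a large $L$, but every additional scenario must be estimated. In their case study, trees with up to eight leaves are fitted to 77 days, and one leaf of the four-leaf tree contains three days. It is natural to ask how many scenarios a history can support, and whether a different use of the same data could support more.

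We answer these questions up to absolute constants. Demand is scaled to $[0,1]$ with known support bounds, and the unit revenues sum to one. Observations are independent, with stable scenario probabilities, means and variances. Table 1 gives the number of observations needed to come within $\varepsilon$ of the best worst-case profit.

**Table 1. Observations necessary and sufficient for expected regret $\varepsilon$, with $\varepsilon$ below an absolute constant**

| Information and method | Observations | Result |
|---|---|---|
| Scenarios given, each calibrated from its own data without regard to costs | $\Theta(L/\varepsilon^2)$ | Proposition 1 |
| Scenarios given, any rule | $\Theta(L/(\varepsilon^2\log L))$ | Proposition 2 |
| Scenarios and their probabilities given, any rule ($\varepsilon$ fixed, $L$ large) | $L^{1-\Theta(\varepsilon)}$ | Proposition 3 |
| Unknown tree on $I\ge L^2$ binary covariates, any rule | $\Theta(L\log I/\varepsilon^2)$ | Proposition 4 |

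For a given tree, the leaf-by-leaf approach of Hao et al. (2020) can therefore be improved by a factor of $\log L$ in sample size, and by no more. Knowledge of the scenario probabilities, which a long weather record may supply, changes the exponent of $L$. Both gains disappear when the tree must be found among many candidate splits.

## 2. Literature Review

Moment-based robust inventory models begin with Scarf (1958). Chen et al. (2020) develop scenario-wise ambiguity sets, Hao et al. (2020) construct them from covariates, and Perakis et al. (2023) construct them by clustering. Delage and Ye (2010) calibrate a single moment set through confidence regions. Wang et al. (2022) study how clustering affects conservatism in Wasserstein models. Minimax results are available for divergence-based robust optimization (Duchi and Namkoong 2021) and for the newsvendor with a fixed demand distribution (Besbes and Mouchtaki 2023). To our knowledge, the optimal dependence of regret on the number of scenarios has not been determined for scenario-wise moment sets.

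Our methods come from the estimation of nonsmooth functionals. Polynomial approximation for upper bounds and moment matching for lower bounds were developed by Lepski et al. (1999), Cai and Low (2011), Jiao et al. (2015), and Wu and Yang (2016). Valiant and Valiant (2011) showed that entropy and support size can be estimated from order $L/\log L$ samples.

The closest result is Theorem 3 of Han et al. (2016). It gives root-mean-square error of order $\sqrt{L/(T\log T)}$ for the squared Hellinger distance between two distributions on $L$ symbols, when $T$ lies between $L/\log L$ and a power of $L$. At a fixed allocation and without support constraints, Scarf's formula involves a sum of the same form, $\sum_l\sqrt{p_lq_l}$. Their theorem thus anticipates the rate in Proposition 2, and we borrow their idea of approximating on a confidence region. Our lower bound, however, concerns decisions, which can be easier to learn than values. Our upper bound holds uniformly over allocations, includes support constraints, permits drifting distributions, and covers all $T$. Their model does not address the settings of Propositions 3 and 4.

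Tian et al. (2017) and Vinayak et al. (2019) estimate the distribution of the biases of many coins from a fixed number of tosses per coin. Their optimal error stays bounded away from zero when that number is bounded. In our problem the counts are random, and regret can vanish even as the average count tends to zero. Zeng et al. (2024) study treatment effects with many covariate categories and examine the role of a known covariate distribution for those targets.

## 3. Data-Driven Vehicle Allocation Problem

An operator sends $x_{ij}\ge0$ vehicles from supply node $i\in[N]$ to demand node $j\in[M]$, subject to $\sum_jx_{ij}\le S_i$. Each vehicle costs $w_{ij}\ge0$ to move and earns $r_j\ge0$ if it meets a passenger. We write $y_j=\sum_ix_{ij}$ and normalize $\sum_jr_j=1$.

The covariate falls in scenario $l\in[L]$ with probability $p_l$. The ambiguity set $\bar{\mathbb F}$ contains all distributions with these scenario probabilities under which, in scenario $l$, demand $\tilde z_j$ has mean $\mu_{jl}$, variance at most $\sigma_{jl}^2$, and support in $[a_{jl},b_{jl}]\subseteq[0,1]$. The scenario-wise distributionally robust (SDR) model maximizes

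$$\Pi(\mathbf x)=-\sum_{i,j}w_{ij}x_{ij}+\inf_{\mathbb Q\in\bar{\mathbb F}}\mathbb E_{\mathbb Q}\Big[\sum_jr_j(\tilde z_j\wedge y_j)\Big].$$

**Assumption 1.** *The operator knows the network, revenues, costs and support intervals. It observes $T$ independent demand–scenario pairs. The distribution of each pair belongs to $\bar{\mathbb F}$ and attains the variance bounds with equality. These distributions may differ from one observation to another.*

Assumption 1 expresses the premise of the SDR model that moments are stable even when distributions are not. A *rule* maps the data, possibly at random, to a feasible allocation $\hat{\mathbf x}$. Its *regret* is $\max_{\mathbf x}\Pi(\mathbf x)-\Pi(\hat{\mathbf x})$. Let $R(T,L)$ be the infimum over rules of the supremum of expected regret over all instances with $L$ scenarios.

Throughout, $T\ge1$ and $L\ge2$, and logarithms are natural. The symbols $c$ and $C$ denote positive absolute constants that may change from line to line. We write $\asymp$ for equality up to such constants.

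For a fixed interval $[a,b]$, define the worst-case sales function

$$h_{\mu,\sigma}(y)=\inf\{\mathbb E(z\wedge y): z\in[a,b],\ \mathbb Ez=\mu,\ \operatorname{Var}z\le\sigma^2\}.$$

If $\mu\notin[a,b]$, we replace it by the nearest point of $[a,b]$. Let $h_{jl}$ be this function for region $j$ and scenario $l$. Because $\bar{\mathbb F}$ constrains only conditional marginals,

$$\Pi(\mathbf x)=-\sum_{i,j}w_{ij}x_{ij}+\sum_jr_jH_j(y_j),\qquad H_j=\sum_lp_lh_{jl}.\tag{1}$$

Let $\mathcal V$ be the space of absolutely continuous functions on $[0,1]$ that vanish at zero, extended as constants beyond one. Its norm is $\|f\|=\int_0^1|f'|$, which is at least $\|f\|_\infty$.

**Lemma 1.** *For $\mu\in[a,b]$ and $\sigma\ge0$, let*

$$G(u)=\max\{u\mu-\sigma\sqrt{u(1-u)},\ au,\ \mu-b(1-u)\},$$

*and let $U$ be uniform on $[0,1]$. Then $h_{\mu,\sigma}(y)=\mathbb E(G'(U)\wedge y)$ and $\|h_{\mu,\sigma}\|\le1$. Moreover, for all real $\mu,\mu'$ and all $\sigma,\sigma'\ge0$,*

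$$\|h_{\mu,\sigma}-h_{\mu',\sigma'}\|\le28(|\mu-\mu'|+|\sigma-\sigma'|).\tag{2}$$

*Proof.* See Appendix A.2.

Representing a moment bound by one envelope distribution is a classical idea (see Müller and Stoyan 2002, Das et al. 2021). We use it to obtain (2), which controls all allocations at once.

## 4. Limits of Learning with Uncertain Covariates

### 4.1. Leaf-wise Estimation of the Ambiguity Set

The *plug-in rule* solves the SDR model with the empirical scenario frequencies, means and variances, and with the given supports. An example shows what it overlooks.

**Example 1.** Take one region with $r=1$, $w=2/5$ and support $[0,1]$, and an even number of equally likely scenarios. In scenario $l$, demand equals $1/2$ unless a *shock* occurs. A shock has probability $\theta_l$ and makes demand $0$ or $1$ with equal probability.

In city A, half the scenarios have $\theta_l=0$ and half have $\theta_l=1$. In city B, every scenario has $\theta_l=1/2$. The marginal demand distributions coincide. By Lemma 1, however, the optimal robust allocations are $1/2$ and $1/2+1/(8\sqrt3)$, respectively.

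Suppose $\sqrt L\ll T\ll L$. Almost every observation is alone in its scenario, so with high probability the plug-in rule sends $1/2$ in both cities. Yet many scenarios are observed twice. Such a pair never contains exactly one shock in city A, whereas it does so with probability $1/2$ in city B. The data therefore identify the city, although most scenarios have never been seen.

One might try to repair the plug-in rule by inflating the variance of small leaves. We call a rule *leaf-wise* if it solves an SDR model in which:

- the scenario weights are the true probabilities or the empirical frequencies; and
- the mean, variance bound and support of scenario $l$ are functions of the observations in that scenario. These functions may depend on $l$, $L$, $T$ and $\mathbf p$, but not on the costs.

For a given tree, this class includes the estimator in section 4.3 of Hao et al. (2020).

**Proposition 1.** *Under Assumption 1, every leaf-wise rule has expected regret at least $c\min\{1,\sqrt{L/T}\}$ on some instance. The plug-in rule has expected regret at most $C\min\{1,\sqrt{L/T}\}$ on every instance.*

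*Proof.* See Appendices B.1 and C.2.

### 4.2. Value of Pooling Scenarios

The allocation depends on the scenarios only through the sums $H_j$. It is therefore acceptable to estimate each term very noisily, provided the biases are small and the noise cancels in the sum.

**Proposition 2.** *Under Assumption 1,*

$$R(T,L)\asymp\min\Big\{1,\sqrt{\frac{L}{T\log L}}\Big\}.$$

*Proof.* See Appendices B.2 and C.3.

The lower bound applies to every use of the data, including pruning the tree, adding covariance constraints, and choosing among models by cross-validation.

### 4.3. Value of Scenario Probabilities

Let $R^{\rm prob}(T,L)$ be the minimax regret when the rule is also given $\mathbf p$. Here $\mathbf p$ governs both the history and the future.

**Proposition 3.** *Under Assumption 1,*

$$R^{\rm prob}(T,L)\asymp\begin{cases}\sqrt{\dfrac{L}{T\log L}},&T\ge L\log L,\\[3mm]\min\Big\{1,\dfrac{\log(eL\log L/T)}{\log L}\Big\},&T<L\log L.\end{cases}$$

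*Proof.* See Appendices B.3 and C.3.

Take $T=L^{1-\varepsilon}$ with a small fixed $\varepsilon$ and large $L$. The minimax regret is of order $\varepsilon$ when $\mathbf p$ is known and of order one when it is not. Thus a record of the covariate alone can be valuable, even though it contains no demand observations.

### 4.4. Cost of Learning the Tree

Now suppose that the operator observes $\mathbf v\in\{-1,1\}^I$ in place of the scenario. Each coordinate represents a candidate split, such as whether rainfall at one station exceeds one threshold.

The observations are independent, $\mathbf v$ has the same distribution in all of them, and all support intervals are $[0,1]$. The conditional means and variances given $\mathbf v$ are stable over time and constant on the leaves of an unknown tree with at most $L$ leaves. That tree defines $\Pi$. Let $R^{\rm tree}(T,L,I)$ be the minimax regret.

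**Proposition 4.** *In this setting, if $I\ge L^2$, then*

$$R^{\rm tree}(T,L,I)\asymp\min\Big\{1,\sqrt{\frac{L\log I}{T}}\Big\},$$

*whether or not the distribution of $\mathbf v$ is known. The rate is attained by choosing, among trees with at most $L$ leaves, one whose plug-in SDR model has the largest optimal value.*

*Proof.* See Appendices B.1 and C.4.

This rule enumerates trees, and we make no claim about its running time.

## 5. Solution Approach

This section constructs the rules that attain Propositions 2 and 3. If $\hat{\mathbf x}$ maximizes (1) with estimates $\hat H_j$ in place of $H_j$, its regret is at most

$$2\sum_jr_j\|\hat H_j-H_j\|_\infty.\tag{3}$$

We can therefore treat one region at a time and omit the index $j$.

The estimates need not be concave. To optimize, restrict $y_j\le1$ and replace $\hat H_j$ by the least concave majorant of its values on $\{0,1/T,\dots,1\}$. Since $H_j$ is concave and 1-Lipschitz, the uniform error increases by at most $1/T$. The allocation then solves a linear program.

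### 5.1. Polynomial Approximation

Polynomials in $(\mu,\sigma^2)$ have unbiased estimators even under drift. If $z$ and $z'$ are independent observations from one scenario, then $\mathbb Ez=\mu$ and $\mathbb E(z-z')^2/2=\sigma^2$. Products are estimated from disjoint observations.

**Lemma 2.** *Let $m\in\mathbb R$ and $0\le\alpha<\beta\le\alpha+2\delta$, and set*

$$u=\frac{\mu-m}{\delta},\qquad s=\frac{2\sigma^2-\alpha^2-\beta^2}{\beta^2-\alpha^2}.$$

*For each integer $K\ge1$ there is a polynomial $P(u,s)=\sum_{i,k=0}^{2K}c_{ik}u^is^k$, with $c_{ik}\in\mathcal V$ and $\sum\|c_{ik}\|\le C^K\delta$, such that*

$$\|h_{m,\beta}+P(u,s)-h_{\mu,\sigma}\|\le C\delta/K\quad\text{whenever }|\mu-m|\le\delta,\ \sigma\in[\alpha,\beta].$$

*Proof.* See Appendix A.3.

Write $h=h_{\mu,\sigma}$. Take $m=\delta=1/2$ and $[\alpha,\beta]=[0,1]$, and estimate $u$ by $2z-1$ and $s$ by $(z-z')^2-1$. For every $k\ge1$, this gives an estimator $\hat Q_k$ that uses $6k$ observations. Its mean $Q_k$ depends only on $(\mu,\sigma)$, and

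$$\|Q_k-h\|\le C/k,\qquad\|\hat Q_k\|\le C^k.\tag{4}$$

### 5.2. Frequent and Rare Scenarios

For a frequent scenario, we apply Lemma 2 on a window around a pilot estimate.

**Lemma 3.** *Given $n\ge10K$ independent observations in $[a,b]$ with mean $\mu$ and variance $\sigma^2$, there is an estimator $\hat h$ such that*

$$\|\mathbb E\hat h-h\|\le C/\sqrt{nK},\qquad\mathbb E\|\hat h-h\|^2\le C^K/n.$$

*Proof.* See Appendix A.4.

We set $\hat h=0$ if $n<10K$.

For a rare scenario, the probability and the moments must be estimated together. Suppose its count $n$ is Poisson with unknown mean $\lambda$. Let $K$ be a power of two and let $\Lambda=BK$, where $B\ge80$. For $k\in\{1,2,4,\dots,K\}$ and $d=K/k$, define polynomials $\pi_k$ and $\omega_k$ by

$$\pi_k\big(\sin^2(\phi/2)\big)=\frac{\sin^2(d\phi/2)}{d^2\sin^2(\phi/2)},\qquad\omega_k=\sum_{i=6k}^{12k}\binom{12k}{i}(1-\pi_k)^i\pi_k^{12k-i}.$$

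Since $\pi_k(0)=1$, the polynomial $\omega_k(t)=\sum_i\omega_{ki}t^i$ is divisible by $t^{6k}$. It is an incomplete polynomial in the sense of Lorentz (1977). With $\hat Q_{1/2}=0$ and $(n)_i=n(n-1)\cdots(n-i+1)$, put

$$\hat g=\sum_k(\hat Q_k-\hat Q_{k/2})\sum_i\omega_{ki}\Lambda^{-i}(n)_{i+1}.\tag{5}$$

The inner sum vanishes unless $n>6k$, so (5) never requires an observation that is unavailable.

**Lemma 4.** *With constants independent of $B$,*

$$\|\mathbb E\hat g-\lambda h\|\le C\sqrt{B\lambda/K}\ \text{ for }\lambda\le\Lambda,\qquad(\mathbb E\|\hat g\|^2)^{1/2}\le\Lambda C^Ke^{13\lambda/B}\ \text{ for all }\lambda.$$

*Proof.* See Appendix A.5.

### 5.3. Allocation Rules

Let $\tau=T/4$. Take two consecutive blocks of data whose sizes are independent Poisson variables with mean $\tau$. If the history is too short to supply them, allocate no vehicles. Let $n_l$ and $n_l'$ be the counts of scenario $l$ in the two blocks, and let $\lambda_l=\tau p_l$. Only demands from the first block are used. In each rule below, $\gamma$ is a sufficiently small absolute constant.

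*Unknown probabilities.* Fix a sufficiently large absolute constant $B$. Let $K$ be the largest power of two not exceeding $\max\{1,\gamma\log L\}$. Use

$$\hat H=\frac1\tau\sum_lf_l,\qquad f_l=\mathbf 1\{n_l'\le\Lambda/2\}\,\hat g_l+\mathbf 1\{n_l'>\Lambda/2\}\,n_l\hat h_l.\tag{6}$$

*Known probabilities, with $L^{3/4}\le T<L\log L$.* Discard scenarios with $p_l=0$ and use $\hat H=\sum_lp_lf_l$. If $p_l>L^{-1/2}$, let $f_l=\hat h_l$ with $K=1$. Otherwise let

$$\rho_l=\log\Big(e+\frac{\log L}{\lambda_l}\Big),\qquad k_l=\Big\lfloor\frac{\gamma\log L}{\rho_l}\Big\rfloor,\qquad f_l=\frac{\mathbf 1\{n_l\ge6k_l\}}{\mathbb P(n_l\ge6k_l)}\,\hat Q_{k_l},\tag{7}$$

with $f_l=0$ when $k_l=0$. As in Example 1, the few scenarios that happen to be observed repeatedly represent the others. Knowledge of $\mathbf p$ tells the operator how to weight them.

## 6. Conclusion

For bounded demand with stable conditional moments, we have determined the order of the minimax regret of the SDR model under three levels of covariate knowledge. When the scenarios are given, estimating them one by one is suboptimal. When the tree must be learned from at least $L^2$ candidate splits, plug-in estimation with a profit-maximizing tree has the optimal order.

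Our constants are large, and we do not claim a practical gain for trees as small as those in the case study of Hao et al. (2020). The lower bounds use scenarios with zero variance, so faster rates may hold when all variances are bounded away from zero. The optimal rate for an unknown tree with few candidate splits also remains open.

## Appendix A: Proofs of the Lemmas

### A.1. Three Tools

*Concentration.* If $\bar Y$ averages $n$ independent $[0,1]$-valued variables with mean $\nu$, then

$$\mathbb P(|\bar Y-\nu|\ge t)\le2e^{-nt^2},\qquad\mathbb P(|\sqrt{\bar Y}-\sqrt\nu|\ge t)\le2e^{-nt^2}.\tag{8}$$

The first bound follows from Hoeffding's inequality. For the second, the multiplicative Chernoff exponent at level $x$ is $n[x\log(x/\nu)-x+\nu]$, which is at least $n(\sqrt x-\sqrt\nu)^2$.

*Jackson's kernel.* Let $\langle\cdot\rangle$ denote the average over $\phi\in[-\pi,\pi]$. The Fejér kernel $F_K=\sin^2(K\phi/2)/(K\sin^2(\phi/2))$ satisfies $\langle F_K\rangle=1$ and $\langle F_K^2\rangle=(2K^2+1)/(3K)\in[2K/3,K]$. Hence $J_K=F_K^2/\langle F_K^2\rangle$ is an even, nonnegative trigonometric polynomial of degree $2K-2$, and

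$$\langle J_K\rangle=1,\quad J_K(0)\ge K,\quad\langle J_K\sin^2(\phi/2)\rangle\le\frac3{2K^2},\quad\langle J_K|\phi|\rangle\le\frac4K.\tag{9}$$

The third bound uses $F_K\sin^2(\phi/2)\le1/K$. The fourth follows from $|\phi|\le\pi|\sin(\phi/2)|$ and Cauchy–Schwarz.

*A maximal inequality.* For independent random $f_l\in\mathcal V$ and fixed $g_l\in\mathcal V$,

$$\mathbb E\Big\|\sum_l(f_l-\mathbb Ef_l)\Big\|_\infty\le C\Big(\sum_l\mathbb E\|f_l-g_l\|^2\Big)^{1/2}.\tag{10}$$

To prove this, assume without loss of generality that $g_l=0$. Gaussian symmetrization bounds the left side by $C\,\mathbb E\|\sum_l\xi_lf_l\|_\infty$, where the $\xi_l$ are independent standard normals. Condition on the $f_l$ and put $t(y)=\sum_l\|f_l\|\int_0^y|f_l'|$. Then

$$\sum_l(f_l(y)-f_l(y'))^2\le|t(y)-t(y')|.$$

The Sudakov–Fernique inequality states that a centered Gaussian process with smaller increment variances has a smaller expected supremum (Vershynin 2018, Theorem 7.2.11). Comparison with Brownian motion at time $t(y)$ gives $\mathbb E_\xi\sup_y\sum_l\xi_lf_l(y)\le\sqrt{t(1)}$. The process is symmetric and vanishes at zero, so taking absolute values costs at most a factor of two. Since $t(1)=\sum_l\|f_l\|^2$, Jensen's inequality gives (10).

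### A.2. Proof of Lemma 1

The function $G$ is continuous and convex, with $G(0)=0$ and $G(1)=\mu$. Its two linear lower bounds force its slopes into $[a,b]$.

For feasible $z$, put $u=\mathbb P(z\le y)$. The support constraints and Cauchy–Schwarz give $\mathbb E[z\mathbf 1\{z\le y\}]\ge G(u)$. Hence $\mathbb E(z\wedge y)\ge G(u)+(1-u)y$.

Conversely, for $u\in(0,1)$, put mass $u$ at $G(u)/u$ and mass $1-u$ at $(\mu-G(u))/(1-u)$. Both points lie in $[a,b]$. The mean is $\mu$, and the variance is $(u\mu-G(u))^2/(u(1-u))\le\sigma^2$. Expected sales are at most $G(u)+(1-u)y$. Therefore

$$h_{\mu,\sigma}(y)=\min_{u\in[0,1]}\{G(u)+(1-u)y\}=\int_0^1(G'(u)\wedge y)\,du.$$

In particular, its right derivative is $\mathbb P(G'(U)>y)\in[0,1]$.

Projection onto $[a,b]$ is 1-Lipschitz, so it suffices to prove (2) for means in $[a,b]$. Let $\tilde G$ correspond to $(\mu',\sigma')$. The derivative formula gives $\|h_{\mu,\sigma}-h_{\mu',\sigma'}\|\le\int_0^1|G'-\tilde G'|$.

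On $(0,1)$, the difference of any two functions in the definition of $G$ is a positive factor times a monotone function. Thus $G$ changes formula at most three times, and so does $\tilde G$. On each of the at most seven resulting intervals, $G-\tilde G$ is an affine function plus a multiple of $\sqrt{u(1-u)}$. It is therefore convex or concave there, and its variation on that interval is at most $4\|G-\tilde G\|_\infty$. Finally, $\|G-\tilde G\|_\infty\le|\mu-\mu'|+|\sigma-\sigma'|$. ∎

### A.3. Proof of Lemma 2

Parametrize the window by

$$\mu(\psi)=m+\delta\cos\psi,\qquad\sigma(\phi)=\Big|\frac{\alpha+\beta}2+\frac{\beta-\alpha}2e^{\mathrm i\phi}\Big|.$$

Then $u=\cos\psi$ and $s=\cos\phi$. The map $(\psi,\phi)\mapsto h_{\mu(\psi),\sigma(\phi)}-h_{m,\beta}$ is even in each angle. By (2), it is $28\delta$-Lipschitz in each angle and has norm at most $84\delta$.

Convolve this map with $J_K$ in both angles. By (9), it changes by at most $224\delta/K$. The result is a combination of $\cos(i\psi)\cos(k\phi)$ with $i,k\le2K$, whose coefficients have norm at most $336\delta$. Each $\cos(i\psi)$ is a Chebyshev polynomial in $\cos\psi$ with absolute coefficient sum at most $3^i$. Expanding proves the lemma. ∎

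### A.4. Proof of Lemma 3

Form $5K$ disjoint batches, each containing $q=\lfloor n/(10K)\rfloor$ pairs $(z,z')$. Let $\delta=A/\sqrt q$, where $A\ge4$ is an absolute constant chosen below.

Use $K$ batches as a pilot, and let $m$ and $\hat\sigma^2$ be their averages of $z$ and $(z-z')^2/2$. Set $W=\max\{|m-\mu|,|\hat\sigma-\sigma|\}/\delta$ and $\bar W=\max\{1,W\}$. By (8), $\mathbb P(W\ge t)\le4e^{-KA^2t^2}$. Integrating this tail gives

$$\mathbb E[W^{16K}\mathbf 1\{W>1\}]\le\mathbb E[e^{8KW^2}\mathbf 1\{W>1\}]\le8e^{-(A^2-8)K}.\tag{11}$$

Apply Lemma 2 with $\alpha=(\hat\sigma-\delta)^+$ and $\beta=\hat\sigma+\delta$. Given the pilot, the other batch averages yield independent unbiased estimators $\hat u_1,\dots,\hat u_{2K}$ of $u$ and $\hat s_1,\dots,\hat s_{2K}$ of $s$. Define

$$\hat h=h_{m,\beta}+\sum_{i,k}c_{ik}\,\hat u_1\cdots\hat u_i\,\hat s_1\cdots\hat s_k.$$

When $W\le1$, its conditional bias is at most $C\delta/K$.

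For every pilot, $\beta^2-\alpha^2\ge\delta\beta$, $|\sigma-\beta|\le(1+W)\delta$ and $\sigma\le(1+W)\beta$. It follows that

$$|u|\le W,\quad|s|\le13\bar W^2,\quad\operatorname{Var}\hat u_i\le1,\quad\operatorname{Var}\hat s_k\le\frac{4\sigma^2}{q\delta^2\beta^2}\le16\bar W^2.$$

Each factor thus has conditional $L^2$ norm at most $14\bar W^2$. By independence, (2) and Lemma 2,

$$\big(\mathbb E[\|\hat h-h\|^2\mid\text{pilot}]\big)^{1/2}\le C_1^K\delta\bar W^{8K},$$

where $C_1$ does not depend on $A$. Choose $A$ with $e^{A^2-8}\ge2C_1$. By (11), the bias is at most $C\delta/K+8\delta2^{-K}$, and the mean squared error is at most $9C_1^{2K}\delta^2$. Since $\delta^2\le20A^2K/n$, both claims follow. ∎

### A.5. Proof of Lemma 4

With $t=\sin^2(\phi/2)$, we have $\pi_k(t)=F_d(\phi)/d$, which is a convex combination of $\cos(i\phi)$ for $0\le i<d$. As a polynomial in $t$, it has degree below $d$ and absolute coefficient sum at most $9^d$. Hence $\omega_k$ has degree at most $12K$ and absolute coefficient sum at most $(1+2\cdot9^d)^{12k}\le C^K$.

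For $t\in(0,1]$, we have $0\le\pi_k(t)\le\min\{1,k^2/(K^2t)\}$. Markov's inequality gives

$$0\le1-\omega_k(t)=\mathbb P\big(\mathrm{Bin}(12k,\pi_k(t))>6k\big)\le2\pi_k(t).$$

Since $\mathbb E(n)_i=\lambda^i$,

$$\mathbb E\hat g=\lambda\sum_k\omega_k(\lambda/\Lambda)(Q_k-Q_{k/2}).$$

Let $0<\lambda\le\Lambda$ and $k_0=K\sqrt{\lambda/\Lambda}\le K$. Using (4) and summing over powers of two,

$$\|\mathbb E\hat g-\lambda h\|\le\frac{C\lambda}K+C\lambda\sum_k\frac1k\min\Big\{1,\frac{k^2}{k_0^2}\Big\}\le\frac{C\lambda}{k_0}=C\sqrt{B\lambda/K}.$$

For the second claim, (4) gives the pointwise bound

$$\|\hat g\|\le C^K\sum_{k,i}|\omega_{ki}|\Lambda^{-i}(n)_{i+1}.\tag{12}$$

Also, $\mathbb E[(n)_j^2]=\sum_i\binom ji^2i!\,\lambda^{2j-i}\le(\lambda+j)^{2j}$. Only $j\le13K\le\Lambda$ occurs in (12). Its right side therefore has $L^2$ norm at most $\Lambda C^K(1+\lambda/\Lambda)^{13K}\le\Lambda C^Ke^{13\lambda/B}$. ∎

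## Appendix B: Proofs of the Upper Bounds

Allocating nothing has regret at most one. By (3), a plug-in allocation has regret at most two.

### B.1. Propositions 1 and 4

Fix a partition with at most $L$ cells. In this subsection, $n_l$ is the count of cell $l$ in the full sample and $\hat p_l=n_l/T$. For nonempty cells, put $d_l=|\hat\mu_l-\mu_l|+|\hat\sigma_l-\sigma_l|$. By Lemma 1, the plug-in estimate satisfies

$$\|\hat H-H\|\le\sum_l|\hat p_l-p_l|+28\sum_l\hat p_ld_l.$$

Hoeffding's inequality over subsets of cells shows that the first sum exceeds $t$ with probability at most $2^Le^{-Tt^2/2}$.

Let $D_l$ be the cell average of $(z-\mu_l)^2$. Since $\hat\sigma_l^2=D_l-(\hat\mu_l-\mu_l)^2$, we have $d_l\le2|\hat\mu_l-\mu_l|+|\sqrt{D_l}-\sigma_l|$. Given the cell labels, the $d_l$ are independent, and (8) gives $\mathbb E\exp(n_ld_l^2/18)\le5$. Moreover, $T(\sum_l\hat p_ld_l)^2\le\sum_ln_ld_l^2$. Combining these bounds yields

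$$\mathbb E\exp(cT\|\hat H-H\|^2)\le C^L.\tag{13}$$

Jensen's inequality and (3) prove the upper bound in Proposition 1.

For Proposition 4, the true sales function is $H=\mathbb E\,h_{\mu(\mathbf v),\sigma(\mathbf v)}$. Any tree $\mathcal T$ has stable leaf probabilities, means and variances, and these define a function $H^{\mathcal T}$. Mixing distributions that are feasible for the individual values of $\mathbf v$ in a leaf gives a distribution that is feasible for that leaf. Thus $H^{\mathcal T}\le H$, as in Proposition 1 of Hao et al. (2020), with equality for the true tree.

Consequently $\Pi=\max_{\mathcal T}\Pi^{\mathcal T}$. The stated rule maximizes the empirical version of this expression, so its regret is at most $2\sum_jr_j\max_{\mathcal T}\|\hat H_j^{\mathcal T}-H_j^{\mathcal T}\|$. There are at most $(4I)^L$ trees. Summing (13) over them and applying Jensen's inequality bounds each expected maximum by $C\sqrt{L\log I/T}$. ∎

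### B.2. Proposition 2

We may assume $T\ge L/\log L$. For the analysis, extend the history indefinitely with observations satisfying Assumption 1. By Chebyshev's inequality, the two blocks need more than $T$ observations with probability at most $2/T$. This adds at most $2/T$ to the expected regret.

The counts $n_l,n_l'$ are independent Poisson variables with means $\lambda_l$. Let $\mathcal G$ be generated by the block sizes and all scenario labels. Given $\mathcal G$, the $f_l$ in (6) are independent. Omitting the index $l$, define

$$\bar f=\mathbf 1\{n'\le\Lambda/2\}\,\mathbb E[\hat g\mid\mathcal G]+\mathbf 1\{n'>\Lambda/2,\ n\ge10K\}\,nh.$$

This depends only on $(n,n')$, so the $\bar f_l$ are independent. By Lemma 3,

$$\|\mathbb E[f\mid\mathcal G]-\bar f\|\le C\sqrt{n/K}.\tag{14}$$

We claim that

$$\|\mathbb E\bar f-\lambda h\|\le C\sqrt{\lambda/K},\qquad\mathbb E\|f-\lambda h\|^2+\mathbb E\|\bar f-\lambda h\|^2\le C^K(1+\lambda).\tag{15}$$

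Let $q=\mathbb P(n'\le\Lambda/2)$. Then

$$\mathbb E\bar f-\lambda h=q(\mathbb E\hat g-\lambda h)-(1-q)\,\mathbb E[n\mathbf 1\{n<10K\}]\,h.$$

*The branch $n'\le\Lambda/2$.* If $\lambda\le\Lambda$, Lemma 4 gives the required bias and second moment. If $\lambda>\Lambda$, then $K<\lambda/B$. For $B$ sufficiently large, the right side of (12) therefore has $L^2$ norm at most $\lambda e^{\lambda/32}$. That bound is independent of $n'$, and the Poisson lower tail gives $q\le e^{-\lambda/8}$. The contributions to the bias and second moment are both at most $C$, which suffices because $\lambda\ge K$.

*The branch $n'>\Lambda/2$.* The bias contribution is at most $(1-q)\lambda\,\mathbb P(n<10K)$. If $\lambda\ge20K$, Chebyshev's inequality bounds this by $4$. If $\lambda<20K$, it gives $1-q\le1/(20K)$, because $\Lambda/2\ge40K$. In both cases the contribution is at most $\sqrt{\lambda/K}$. Lemma 3 also gives

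$$\mathbb E\|n\hat h-\lambda h\|^2\le2\,\mathbb E[C^Kn+10Kn]+2\lambda\le C^K\lambda.$$

These estimates prove the bias bound and the second-moment bound for $f$. The bound for $\bar f$ follows from (14) and Jensen's inequality. This proves (15).

Now write

$$\tau(\hat H-H)=\sum_l(f_l-\mathbb E[f_l|\mathcal G])+\sum_l(\mathbb E[f_l|\mathcal G]-\bar f_l)+\sum_l(\bar f_l-\mathbb E\bar f_l)+\sum_l(\mathbb E\bar f_l-\lambda_lh_l).$$

Apply (10) conditionally to the first sum and directly to the third. Use (14), (15) and $\sum_l\sqrt{\lambda_l}\le\sqrt{L\tau}$ for the other two. We obtain

$$\mathbb E\|\hat H-H\|_\infty\le C\sqrt{\frac L{\tau K}}+\frac{C^K\sqrt{L+\tau}}\tau.$$

Choose $\gamma$ so that the factor $C^K$ here is $O(L^{1/8})$. Since $K\asymp\log L$ and $\tau\ge L/(4\log L)$, both terms are at most $C\sqrt{L/(T\log L)}$. Inequality (3) completes the proof. ∎

### B.3. Proposition 3

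For $T\ge L\log L$, use Proposition 2. In the remaining range, the claimed rate is at least $1/4$ when $T<L^{3/4}$, so allocating nothing suffices. Assume $L^{3/4}\le T<L\log L$, and handle the Poisson block sizes as in Appendix B.2.

At most $\sqrt L$ scenarios have $p_l>L^{-1/2}$. For each of them, Lemma 3 gives $\mathbb E\|f_l-h_l\|^2\le C\,\mathbb E(n_l+1)^{-1}\le C/\lambda_l$. Their total expected error is at most $C\sum\sqrt{p_l/\tau}\le CL^{1/4}/\sqrt\tau\le CL^{-1/8}$.

For the other scenarios, (4) and (7) give $\|\mathbb Ef_l-h_l\|\le C/(k_l+1)\le C\rho_l/(\gamma\log L)$. By concavity of the logarithm,

$$\sum_lp_l\rho_l\le\log(e+L\log L/\tau)\le C\log(eL\log L/T).$$

Their total bias therefore has the claimed order.

To bound their fluctuation, take $\gamma\le1/6$ and suppose $m=6k_l>0$. Then $m\le\log L$. Comparison with a Poisson variable of mean $\lambda_l\wedge m$ gives

$$\mathbb P(n_l\ge m)\ge e^{-m}\min\{1,\lambda_l/m\}^m\ge e^{-2m\rho_l}\ge L^{-12\gamma}.$$

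Hence $\mathbb E\|f_l\|^2\le C^{2k_l}L^{12\gamma}\le L^{1/4}$ for sufficiently small $\gamma$. The $f_l$ are independent given $\mathcal G$, and $\mathbb E[f_l|\mathcal G]$ depends only on $n_l$. Two applications of (10) bound the expected fluctuation by $C(L^{1/4}\sum p_l^2)^{1/2}\le CL^{-1/8}$, where the sum is over these scenarios. Since $L^{-1/8}\le C/\log L$, the result follows from (3). ∎

## Appendix C: Proofs of the Lower Bounds

### C.1. From Allocations to Tests

All instances below have one region, $S=r=1$, support $[0,1]$, and identically distributed observations. Demand has the form in Example 1, so $\mu_l=1/2$ and $\sigma_l=\sqrt{\theta_l}/2$. The cost is $2/5$ unless stated otherwise.

In Lemma 1 we now have

$$G(u)=u/2-\min\{\sigma\sqrt{u(1-u)},\ u/2,\ (1-u)/2\}.$$

Thus $G'\le1/2$ for $u<1/2$, and $G'\ge1/2+\sigma(2u-1)$ for $u>1/2$. For $\xi>0$, the right derivative $h_l'(1/2+\xi)$ is therefore zero if $\theta_l=0$. Otherwise it lies in $[1/2-\xi/\sqrt{\theta_l},\,1/2]$.

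Call an instance *calm* if the scenarios with $\theta_l=0$ have total probability at least $1/4$. Call it *$\vartheta$-volatile* if every $\theta_l\ge\vartheta$. In a calm instance, $H'\le3/8$ beyond $1/2$. In a $\vartheta$-volatile instance, $H'\ge7/16$ up to $1/2+\sqrt\vartheta/16$. Put $y_0=1/2+\sqrt\vartheta/32$. Comparing these slopes with $2/5$ shows that

$$\text{regret}\ge\frac{\sqrt\vartheta}{1280}\quad\text{if the instance is calm and }y\ge y_0,\text{ or }\vartheta\text{-volatile and }y\le y_0.\tag{16}$$

We use (16) through the following *testing criterion*. Suppose two priors on instances satisfy three conditions:

1. Prior 0 yields a calm instance with probability at least $4/5$.
2. Prior 1 always yields a $\vartheta$-volatile instance.
3. The two distributions of the data are within total variation distance $1/2$.

For any rule, $\mathbb P_0(y\ge y_0,\text{ calm})+\mathbb P_1(y<y_0)\ge3/10$. Hence some instance has expected regret at least $c\sqrt\vartheta$.

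### C.2. Proposition 1

Let $\mathbf p$ be uniform and $\vartheta=\min\{1,L/T\}/200$. The first instance has all $\theta_l=0$ and cost $3/10$. The second has all $\theta_l=\vartheta$ and cost $2/5$. Couple their samples by using the same scenario labels.

A leaf-wise rule fits the same parameters in both instances, except in scenarios that contain a shock. Under either choice of weights, those scenarios have expected total weight at most $\vartheta(1+T/L)\le1/100$. With probability at least $4/5$, their weight is at most $1/20$. On this event, the slopes of the two fitted concave sales functions differ by at most $1/20$.

If the first fitted right slope at $y_0$ exceeds $3/10$, the rule sends at least $y_0$ in the first instance and loses at least $(3/10)\sqrt\vartheta/32$. Otherwise, the second fitted slope is at most $7/20<2/5$. The rule then sends at most $y_0$ in the second instance, and (16) applies. The two expected regrets therefore sum to at least $c\sqrt\vartheta$. ∎

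### C.3. Propositions 2 and 3

For $L$ below any fixed constant, take uniform $\mathbf p$ and compare $\theta_l\equiv0$ with $\theta_l\equiv1/(2T)$. The testing criterion gives $c/\sqrt T$, which proves both lower bounds in this case. We now assume that $L$ exceeds a sufficiently large absolute constant.

*Matching moments.* Fix an integer $K\ge1$. For $\iota\in\{0,1\}$ and $0\le i<3K$, put $\phi_i=(2i+\iota)\pi/(3K)$. Let $X^\iota$ take the value $\sin^2(\phi_i/2)$ with weight $J_K(\phi_i)/(3K)$.

Averaging over $3K$ equally spaced angles is exact for trigonometric polynomials of degree below $3K$. Hence the weights sum to one, and $X^0$ and $X^1$ have the same first $K$ moments. By (9) and $\sin(\pi/(6K))\ge1/(3K)$,

$$\mathbb P(X^0=0)\ge\frac13,\qquad X^1\ge\frac1{9K^2},\qquad\mathbb EX^\iota\le\frac3{2K^2}.$$

*The priors.* Under prior $\iota$, draw $X_1,\dots,X_L$ independently from the distribution of $X^\iota$. We use two families:

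- (a) $p_l=1/L$ and $\theta_l=\eta X_l$, where $0<\eta\le1$.
- (b) $p_l=(1+\eta X_l)/(LZ)$ and $\theta_l=\eta X_l/(1+\eta X_l)$, where $0<\eta\le K^2/100$ and $Z=L^{-1}\sum_l(1+\eta X_l)$.

In both families, prior 1 is $\eta/(10K^2)$-volatile. Under prior 0, at least $0.3L$ of the $X_l$ vanish with probability at least $0.9$. In family (b), Markov's inequality also gives $\mathbb P(Z>1.2)\le0.075$. Thus prior 0 is calm with probability at least $4/5$. In family (a), revealing $\mathbf p$ gives no information about the prior.

*Indistinguishability.* Put $\nu=20T/L$. For each scenario, draw a Poisson$(\nu\eta)$ number of candidates, and turn each candidate into a shock with probability $X_l$.

- In family (a), keep the other candidates as ordinary observations, and add Poisson$(\nu(1-\eta))$ ordinary observations.
- In family (b), discard the other candidates, and add Poisson$(\nu)$ ordinary observations.

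Assign independent fair values in $\{0,1\}$ to the shocks and shuffle all observations. Given the $X_l$, the result is an independent sample from the instance, with a Poisson size of mean at least $20T$. By Chebyshev's inequality, it has fewer than $T$ observations with probability below $0.06$.

The candidate counts are independent of the $X_l$. If a scenario has at most $K$ candidates, the probability of each outcome is a polynomial of degree at most $K$ in $X_l$. Its expectation is the same under both priors. Some scenario has more than $K$ candidates with probability at most $L(\nu\eta)^K/K!\le L(e\nu\eta/K)^K$. Therefore, whenever

$$L(e\nu\eta/K)^K\le1/10,\tag{17}$$

the distributions of $T$ observations are within total variation distance $0.1+2(0.06)<1/2$. The testing criterion then gives regret at least $c\sqrt\eta/K$.

*Choice of parameters.* Let $\ell=\log(10L)$.

For Proposition 2, use family (b) with $K=\lceil\ell\rceil$ and $\eta=\min\{K^2/100,\,K/(e^2\nu)\}$. Condition (17) holds, and $\sqrt\eta/K\asymp\min\{1,\sqrt{L/(T\log L)}\}$.

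For Proposition 3 with $T\ge L\log L$, use family (a) with $K=\lceil\ell\rceil$ and $\eta=K/(e^2\nu)\le1$. Again (17) holds, and $\sqrt\eta/K\asymp\sqrt{L/(T\log L)}$.

For $T<L\log L$, put $\rho=L\log L/T$. Use family (a) with $\eta=1$ and $K=\lceil20e^2\ell/\log(e\rho)\rceil$. Then

$$\frac K{e\nu}\ge\frac{e\rho}{\log(e\rho)}\ge\sqrt{e\rho},$$

so $(e\nu/K)^K\le e^{-\ell}$ and (17) holds. The regret is at least $c/K\ge c\min\{1,\log(e\rho)/\log L\}$. ∎

### C.4. Proposition 4

We use the second-moment method (see Ingster and Suslina 2003). Let $\mathbf v$ be uniform, and let $m=2^d$ be the largest power of two with $2m\le L$. The first $d$ coordinates define $m>L/4$ cells. There remain $I'=I-d\ge I/2$ coordinates. Put

$$\vartheta=\min\Big\{\frac12,\frac{m\log I}{20T}\Big\}.$$

Under prior 1, the shock probability is $\vartheta$ everywhere. Under prior 0, each cell $k$ independently selects a uniform index $i_k$ from the remaining coordinates and has shock probability $\vartheta(1+v_{i_k})$. The first instance is $\vartheta$-volatile. Every instance under prior 0 is calm and is described by a tree with $2m\le L$ leaves.

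For one observation in cell $k$, the likelihood ratio relative to prior 1 is $1+v_{i_k}$ at a shock, and $1-\vartheta v_{i_k}/(1-\vartheta)$ otherwise. Suppose two index vectors agree in $A$ cells. The expected product of their likelihood ratios is $1+\vartheta A/((1-\vartheta)m)\le e^{2\vartheta A/m}$.

For two independent index vectors, $A$ is binomial with parameters $m$ and $1/I'$. The $\chi^2$ divergence between the two distributions of the data therefore satisfies

$$1+\chi^2\le\mathbb Ee^{2\vartheta TA/m}\le\exp\Big(\frac m{I'}(I^{1/10}-1)\Big)\le e^{1/5}.$$

The last step uses $m/I'\le L/I\le I^{-1/2}$ and $I^{1/10}-1\le(\sqrt I-1)/5$. The total variation distance is at most $\sqrt{\chi^2}/2<1/2$. The testing criterion gives regret at least $c\sqrt\vartheta\ge c\min\{1,\sqrt{L\log I/T}\}$. ∎
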